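# Rigidity of conditional Gaussian models for functional fragments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional fragments can be modeled by assuming that each fragment is Gaussian given the age and the value at entry, with a mean and a covariance that depend nonparametrically on both. Fragments with different entry ages overlap, so these conditional distributions must be compatible. We study what compatibility entails for a continuous real-valued process under nondegeneracy conditions. If the entry ages fill an interval, the conditional mean must be affine in the entry value and the conditional covariance cannot depend on it. The fragments are then those of a Gaussian process, or of a Gauss–Markov process started from a non-Gaussian distribution, and smooth trajectories exclude the second case. For finitely many equidistant entry ages, means are affine and variances are constant in all but the first two and last two cohorts, provided that follow-up lasts at least three spacings. Two spacings suffice if conditional variances are bounded, and both thresholds are sharp. For two overlapping cohorts whose Gaussian models hold up to a total variation error $\varepsilon$, and under variance and tail bounds, the departure from a linear model on a bounded range of entry values is at most of order $(\log(1/\varepsilon))^{-1/2}$. This order is attained.

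## 1 | INTRODUCTION

In accelerated longitudinal studies, subjects of different ages are each followed for a short period, so that only fragments of their trajectories are recorded (Galbraith et al., 2017). Much work on such data aims to extend the trajectories or their covariance beyond the observed windows (Delaigle & Hall, 2016; Descary & Panaretos, 2019). Fan and Müller (2022) instead treat a fragment as a functional response, with the age and the value at entry as predictors. They assume that its conditional distribution is Gaussian, and estimate the conditional mean and covariance by local Fréchet regression. Since both may vary freely with the entry value, this model appears much more flexible than a Gaussian process. Related regressions on the current value are used by Dawson and Müller (2018) and Zhou and Müller (2024).

However, all fragments are cut from the same process, and the predictor of one fragment is part of the response of an earlier one. This raises a question that, to our knowledge, has not been considered: *which conditional means and covariances can occur when overlapping fragments are all Gaussian given their entry values?*

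For unconditional covariances on finitely many windows, agreement on the overlaps is the only constraint (Waghmare & Panaretos, 2022). Gaussian conditional distributions do not by themselves imply linearity either, as there are bivariate distributions with Gaussian conditionals in both directions and nonlinear regressions (Arnold et al., 1999; Bhattacharyya, 1943; Gelman & Meng, 1991). The characterizations of Gaussian processes that go back to Plucińska (1983) take linear regressions and nonrandom conditional variances as hypotheses; see Bryc (1995). The closest result that we know is due to Goldys et al. (2016). They consider time-homogeneous Markov families on a Hilbert space that are Gaussian from every starting point, and derive affine means and constant covariances under continuity and nondegeneracy conditions. Their argument uses the Markov property, which is not a natural assumption for smooth curves such as growth trajectories.

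We show that, for nondegenerate real-valued processes, sufficient overlap forces linearity. We assume no Markov property, no homogeneity in time, no unconditional moments, and no regularity in the entry value. For finitely many equidistant entry ages we find how much overlap is needed. For an interval of entry ages we classify the possible fragment distributions. In particular, for smooth trajectories the seemingly nonparametric model then contains only the fragments of Gaussian processes. We also obtain the sharp order of stability for two cohorts, under variance and tail bounds.

Section 2 introduces the model and three constraints on overlapping fragments. The main results are in Section 3, followed by examples in Section 4 and a discussion in Section 5. The Appendix contains the proofs.

## 2 | CONDITIONALLY GAUSSIAN FRAGMENTS

### 2.1 | Model and assumptions

Let $Y(t)$, $t\in[0,T]$, be a real-valued process with continuous paths. Let $T_0\in(0,T)$ be the length of follow-up, put $S=T-T_0$, and let $\mathcal S\subset[0,S]$ be the set of entry ages. A subject who enters at age $s$ contributes a copy of $Y$ on the window $I_s=[s,s+T_0]$. Gaussian distributions may be degenerate. Statements about conditional distributions hold up to null sets of the conditioning variable. We assume the following.

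**(A1)** For each $s\in\mathcal S$, the distribution of $\{Y(t):t\in I_s\}$ given $Y(s)=y$ is Gaussian, with mean $\mu_s(y,t)$ and covariance $C_s(y,t,u)$.

**(A2)** For $s,t\in\mathcal S$ with $s<t\le s+T_0$, we have $C_s(Y(s),t,t)>0$ almost surely.

Assumption (A1) is the Gaussian assumption of Fan and Müller (2022), as applied to fragments in their Section 5.2. Some condition such as (A2) is needed, because a nonlinear deterministic flow with a random starting value satisfies (A1) with zero covariance.

### 2.2 | Constraints from overlapping fragments

For a real random variable $X$ and a random vector $\mathbf U$, write $X\to\mathbf U$ if $\mathcal L(\mathbf U|X)$ is almost surely Gaussian. We call $Z$ *linear in* $U$ if
$$Z=a+bU+\eta,$$
where $a,b$ are constants and $\eta$ is centered Gaussian and independent of $U$. Below, $W,X,U$ play the role of successive entry values and $Z$ that of a later measurement. All four are real-valued.

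**Proposition 1.** *Suppose that $X\to(U,Z)$, $U\to Z$, and $\operatorname{Var}(U|X)\ge v_0$ almost surely for a constant $v_0>0$. Then $M(y)=E(Z|U=y)$ and $V(y)=\operatorname{Var}(Z|U=y)$ are polynomials of degree at most two. If $V$ is bounded, then $Z$ is linear in $U$.*

Degree two occurs when $(X,U)$ is a nondegenerate correlated Gaussian pair and $Z=XU$. A second earlier entry value excludes this case and also supplies the lower bound $v_0$.

**Proposition 2.** *Suppose that $W\to(X,U,Z)$, $X\to(U,Z)$, and $U\to Z$. If $\operatorname{Var}(X|W)>0$ almost surely and $U$ is not almost surely a function of $(W,X)$, then $Z$ is linear in $U$.*

Neither result reaches the end of a window, which earlier fragments do not cover. There we pass linearity backward from later fragments.

**Proposition 3.** *Suppose that $X\to(U,Z)$ and that $X$ has a positive, continuously differentiable density. If $U$ is linear in $X$ with nonzero slope and $Z$ is linear in $U$, then $Z$ is linear in $X$.*

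## 3 | RIGIDITY PROPERTIES

### 3.1 | Finitely many cohorts

Let $\mathcal S=\{s_1,\dots,s_K\}$, where $s_k=(k-1)\Delta$, $s_K=S$, and $K\ge5$. Write $Y_k=Y(s_k)$ and $I_k=I_{s_k}$. We need one further nondegeneracy condition.

**(A3)** For $3\le k\le K$, the variable $Y_k$ is not almost surely a function of $(Y_{k-2},Y_{k-1})$, and it is not independent of $Y_{k-1}$.

**Theorem 1.** *Assume (A1)–(A3) and one of the following:*

*(a) $T_0\ge3\Delta$ and $3\le k\le K-2$;*

*(b) $T_0\ge2\Delta$, $3\le k\le K-1$, and $y\mapsto C_{s_j}(y,t,t)$ is bounded for each $j$ and each $t\in I_j$.*

*Then, for every $t\in I_k$, the mean $\mu_{s_k}(y,t)$ is affine in $y$ and the variance $C_{s_k}(y,t,t)$ does not depend on $y$. The covariance $C_{s_k}(y,t,u)$ does not depend on $y$ if $t,u\in I_k\cap I_{k-1}$ or $t,u\in I_k\cap I_{k+1}$.*

Section 4.1 shows that neither threshold can be lowered, that the range of $k$ in (a) cannot be enlarged, and that the restriction on $(t,u)$ cannot be removed.

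### 3.2 | An interval of entry ages

When all entry ages are possible, the exceptions disappear and (A3) is no longer needed. The result therefore also covers random intercept and slope models, in which two values determine the trajectory.

**Theorem 2.** *Let $\mathcal S=[0,S]$ and assume (A1) and (A2). For every $s\in\mathcal S$ and all $t,u\in I_s$, the mean $\mu_s(y,t)$ is affine in $y$ and $C_s(y,t,u)$ does not depend on $y$. Moreover, exactly one of the following holds.*

*(G) There is a Gaussian process on $[0,T]$ that has the same distribution as $Y$ on every window $I_s$.*

*(M) On every window $I_s$, the process $Y$ has the same distribution as*
$$\alpha(t)+\phi(t)\{\zeta+B(\tau(t\wedge S))\}+G(t).\tag{1}$$
*Here $\zeta$ is a non-Gaussian random variable, $B$ is a standard Brownian motion, $G$ is a centered Gaussian process that vanishes on $[0,S]$, and these three are independent. The functions $\alpha,\phi,\tau$ are continuous, $\phi>0$ on $[0,S]$, and $\tau$ is strictly increasing with $\tau(0)=0$.*

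*If, with positive probability, $Y$ is Hölder continuous of order greater than $1/2$ on some subinterval of $[0,S]$, then (G) holds.*

Conversely, each of (G) and (M) implies (A1), so the classification is complete. On $[0,S]$, expression (1) is the classical representation of a Gauss–Markov process (Doob, 1949), with a non-Gaussian starting value. For continuously differentiable trajectories, even the entry values must be Gaussian, although (A1) leaves their distribution unspecified.

### 3.3 | Approximately Gaussian fragments

In applications, (A1) holds only approximately. Consider two entry values $X,U$ and a later measurement $Z$ that both fragments cover. Let $N(\nu(x),\Sigma(x))$ be a working model for $(U,Z)$ given $X=x$, and let $N(M(y),V(y))$ be a working model for $Z$ given $U=y$. For constants $\kappa\ge1$ and $0<\varepsilon\le1/2$, assume the following.

**(B1)** $\Sigma_{11}(x)\ge1/\kappa$ and $\|\Sigma(x)\|\le\kappa$ for all $x$, and $E\exp(|\nu(X)|^2/\kappa)\le2$.

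**(B2)** For each working model, its expected total variation distance from the true conditional distribution is at most $\varepsilon$.

We measure the departure from a linear model by
$$\mathcal N=\inf_{a,b,v}\int_{-\kappa}^{\kappa}\min\{1,\ |M(y)-a-by|+|V(y)-v|\}\,dy.$$

**Theorem 3.** *Under (B1) and (B2),*
$$\mathcal N\le C(\log(1/\varepsilon))^{-1/2},$$
*where $C$ depends only on $\kappa$. For $\kappa\ge6$ and every $\varepsilon\in(0,1/2]$, there is an example satisfying (B1) and (B2) with $\mathcal N\ge c(\log(1/\varepsilon))^{-1/2}$, where $c>0$ is an absolute constant.*

The same order appears in Sapogov's stability bound for Cramér's theorem on sums of independent variables; see Linnik and Ostrovskii (1977).

## 4 | EXAMPLES AND ILLUSTRATION

### 4.1 | Sharpness of Theorem 1

Let $G(t)=B(1+t)$ for a standard Brownian motion $B$. In each example below, every entry value after the first contains an independent Brownian increment as a summand, and consecutive entry values are positively correlated. Hence (A2) and (A3) hold.

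*Ages covered by one cohort.* Suppose that an open interval lies in $I_k$ and meets no other window. This happens for every $k$ if $T_0<2\Delta$, and always for $k=1$ and $k=K$. Take a continuous $h$ supported in that interval and any measurable $g$, and put
$$Y(t)=G(t)+h(t)g(G(s_k)).$$
Then (A1) holds with bounded conditional variances, and $\mu_{s_k}(y,t)=y+h(t)g(y)$. Thus the threshold in (b) is sharp.

*Quadratic dependence.* Let $T_0\ge2\Delta$ and $2\le l\le K$, and put
$$Y(t)=G(t)+h(t)G(s_{l-1})G(s_l).$$
Here $h$ is continuous and vanishes on $[0,s_l]$ and on all $I_j$ with $j\le l-2$. If $l<K$, it is also constant on $[s_{l+1},T]$.

Cohorts $j\le l-2$ observe only $G$. Cohorts $l-1$ and $l$ condition on one factor of the product. Later cohorts observe Brownian increments that are independent of their entry value. Hence (A1) holds.

We can arrange $h(s_{l-1}+T_0)\ne0$ if $l=2$, if $l=K$, or if $T_0<3\Delta$. Cohorts $l-1$ and $l$ then have quadratic conditional means and variances. Thus both the threshold and the range of $k$ in (a) are sharp.

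*Pairs of ages covered by one cohort.* Let $T_0\ge2\Delta$ and $1<k<K$. Take continuous $h_1,h_2$ that vanish at all entry ages and are supported in $(s_k,s_{k+1})$ and $(s_{k-1}+T_0,s_k+T_0)$, respectively. Given $G$, let $(\eta_1,\eta_2)$ be standard bivariate normal with correlation $\tanh G(s_k)$, and put
$$Y=G+h_1\eta_1+h_2\eta_2.$$
Each $\eta_i$ is independent of $G$, and only cohort $k$ observes both. Hence (A1) holds, but $C_{s_k}(y,t,u)$ depends on $y$ whenever $h_1(t)h_2(u)\ne0$.

### 4.2 | A design for growth curves

The growth illustration of Fan and Müller (2022) uses half-yearly entry ages from 10 to 17 and three years of follow-up, so that $T_0=6\Delta$. Under (A1)–(A3), Theorem 1(a) applies to all entry ages from 11 to 16. No measurement is taken strictly between consecutive entry ages. For these cohorts, the whole conditional covariance matrix of the recorded heights is therefore free of the height at entry.

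Within the model, the population prediction bands for two children who enter at the same such age must be translates of each other on the measurement grid. Least squares within the cohort is correctly specified, and the usual pointwise $t$ prediction intervals are exact. If the spread does change with height at entry, this is evidence against (A1)–(A3).

## 5 | DISCUSSION

For a single entry age, a conditional Gaussian model allows arbitrary dependence on the entry value. Under the conditions of Theorems 1 and 2, overlap removes this freedom, apart from the stated exceptions. Flexibility in age remains, but nonlinear dependence on the entry value calls for non-Gaussian conditional distributions.

Theorem 3 qualifies this conclusion. With two cohorts, a nonlinearity of size $\delta$ forces a model error of at least $\exp(-C/\delta^2)$, and an error of this form can suffice. We do not know whether many overlapping cohorts force a larger error. Our results concern real-valued trajectories from a common population, and do not cover cohort effects or measurement errors.

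## APPENDIX

The use of entire functions follows the classical proofs of the Cramér and Marcinkiewicz theorems; see Bryc (1995). Constants $c,C>0$ may change from line to line.

### A.1 | A lower bound for conditional covariances

**Lemma 1.** *Suppose that $W\to(X,\mathbf U)$, $X\to\mathbf U$, and $\operatorname{Var}(X|W)>0$ almost surely. Then $\Gamma(W)=\operatorname{Cov}(\mathbf U|W,X)$ depends only on $W$. For almost every fixed $w$, we have $\operatorname{Cov}(\mathbf U|X)\succeq\Gamma(w)$ almost surely.*

*Proof.* The first claim is the Gaussian conditioning formula. The distribution of $(W,X)$ is equivalent to the product of $\mathcal L(W)$ and Lebesgue measure. Hence $\mathcal L(W|X=x)$ is equivalent to $\mathcal L(W)$ for almost every $x$.

Fix such an $x$ and a vector $\theta$. Let $m,v$ be the mean and variance of $\theta^T\mathbf U$ given $X=x$, and let $m(w)$ be its mean given also $W=w$. Then
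$$e^{\lambda m+\lambda^2v/2}=\int e^{\lambda m(w)+\lambda^2\theta^T\Gamma(w)\theta/2}\,P(dw|X=x).$$
Letting $\lambda\to\infty$ gives $\theta^T\Gamma(w)\theta\le v$ for almost every $w$. Apply this to all rational $\theta$ and use Fubini's theorem. ∎

### A.2 | Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Rescale so that $v_0=1$. Given $X$, regress $Z$ on $U$ and split a standard normal summand off $U$. This represents the distribution of $(U,Z)$ as
$$U=D+\eta,\qquad Z=A_0+A_1U,\tag{2}$$
where $\eta\sim N(0,1)$ is independent of $(D,A_0,A_1)$. The regression residual is included in $A_0$.

Let $E_0$ denote expectation under the probability measure proportional to $e^{-D^2/2}dP$, and put
$$F(y,\xi)=E_0\exp\{yD+\xi(A_0+A_1y)\},\qquad L(y)=F(y,0).$$
For real $y$ we have $0<L(y)\le Ce^{y^2/2}$. By Bayes' formula and $U\to Z$, for almost every real $y$ and all real $\xi$,
$$F(y,\xi)=L(y)\exp\{\xi M(y)+\xi^2V(y)/2\}.\tag{3}$$

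For such $y$, the Cauchy–Schwarz inequality gives
$$\{E_0e^{\xi(A_0+A_1y)}\}^2\le F(y,2\xi)L(-y).$$
Using two distinct values of $y$, we find that the moment generating functions of $A_0$ and $A_1$ under $E_0$ are bounded by $Ce^{C\xi^2}$. By Hölder's inequality, $F$ is entire on $\mathbb C^2$ and
$$|F(y,\xi)|\le C\exp\{C(|y|^2+|\xi|^2+|\xi y|^2)\}.\tag{4}$$
The term $|\xi y|^2$ can be omitted if $A_1=0$.

By (3), $M$ and $V$ have the meromorphic versions
$$M=\partial_\xi F(\cdot,0)/L,\qquad V=\partial_\xi^2F(\cdot,0)/L-M^2.$$
Fix a real $\xi$ and put $g_\xi=\xi M+\xi^2V/2$. The identity theorem extends (3) to all complex $y$ with $L(y)\ne0$. A pole of $g_\xi$ would be an essential singularity of $e^{g_\xi}=F(\cdot,\xi)/L$, which is meromorphic. Thus $g_\xi$ is entire.

Consequently, $F(\cdot,\xi)$ and $L$ have the same zeros with the same multiplicities. Both have order at most two. By Hadamard's factorization theorem, their quotient is the exponential of a polynomial of degree at most two. Taking $\xi=\pm1$ proves the first claim.

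If $V$ is bounded on the real line, it is constant. Let $M_2$ be the quadratic coefficient of $M$, and choose a real $\theta\ne0$ with $L(i\theta)\ne0$. For real $\xi$, the inequality $|F(i\theta,\xi)|\le F(0,\xi)$ becomes
$$|L(i\theta)|e^{-\xi M_2\theta^2}\le1.$$
Since $\xi$ is arbitrary, $M_2=0$. Hence $Z$ is linear in $U$. ∎

*Proof of Proposition 2.* Lemma 1 gives a fixed matrix $\Gamma\succeq0$ with $\Gamma_{11}>0$ and $\operatorname{Cov}((U,Z)|X)\succeq\Gamma$ almost surely. Replace $Z$ by $Z-(\Gamma_{12}/\Gamma_{11})U$ and rescale $U$. Then
$$\operatorname{Cov}((U,Z)|X)\succeq\operatorname{diag}(1,0),$$
so (2) holds with $A_1=0$. Let $\xi\to\infty$ in (3) and use (4) without its last term. This gives $V(y)\le2C$ for all real $y$, and Proposition 1 applies. ∎

### A.3 | Proof of Proposition 3

After an affine change of $U$, we may assume that $U-X$ is centered Gaussian and independent of $X$. Replace $Z$ by its residual on $U$, so that $Z\sim N(0,\sigma^2)$ is independent of $U$. Put
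$$m(x)=E(Z|X=x),\quad w(x)=\operatorname{Var}(Z|X=x),\quad \gamma(x)=\operatorname{Cov}(U,Z|X=x).$$
It suffices to show that $m$ is affine and that $w$ and $\gamma$ are constant. Let $f$ be the density of $X$. Since $EZ^2<\infty$, both $mf$ and $\gamma f$ are integrable.

Conditioning on $X$ in $E(Ze^{i\theta U})=0$ yields
$$\int\{m(x)+i\theta\gamma(x)\}e^{i\theta x}f(x)\,dx=0\qquad(\theta\in\mathbb R).$$
Thus $(\gamma f)'=mf$ in the sense of distributions, and $\gamma$ has a locally absolutely continuous version.

Next, condition on $X$ in $Ee^{i\theta U+\xi Z}=e^{\xi^2\sigma^2/2}Ee^{i\theta U}$. By uniqueness of Fourier transforms, for every real $\xi$ and every Borel set $A$,
$$\int 1_A(x+\xi\gamma(x))\,e^{\xi m(x)+\xi^2(w(x)-\sigma^2)/2}f(x)\,dx=\int_Af(x)\,dx.\tag{5}$$

Suppose that $\gamma$ is not constant. Then there is a point $x_0$ with $\gamma'(x_0)\ne0$ that is a density point of $\{|m|\le n\}$ for some $n$. Choose $\xi=-1/\gamma'(x_0)$. As $r\to0$, the map $x\mapsto x+\xi\gamma(x)$ sends $(x_0-r,x_0+r)$ into an interval $A_r$ of length $o(r)$. For $A=A_r$, the left side of (5) is at least $cr$ and the right side is $o(r)$. This is a contradiction.

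Hence $\gamma$ is constant. Applying (5) to rational $\xi$ and using continuity in $\xi$, we obtain, for almost every $x$ and all $\xi$,
$$\xi m(x)+\xi^2\{w(x)-\sigma^2\}/2=\log f(x+\xi\gamma)-\log f(x).$$
If $\gamma=0$, then $m=0$ and $w=\sigma^2$. Otherwise $\log f$ is a quadratic polynomial, so $m$ is affine and $w$ is constant. ∎

### A.4 | Proof of Theorem 1

Since $T_0\ge2\Delta$, Lemma 1 and (A3) bound $\operatorname{Var}(Y_j|Y_{j-1})$ below by a positive constant for $j\ge3$. In particular, the distribution of $Y_j$ is a convolution with a nondegenerate Gaussian, so it has a smooth positive density. Consider the property

**(P$_j$)** $\operatorname{Var}(Y(t)|Y_j)$ is bounded for each $t\in I_{j-1}\cap I_j$.

If $j\ge3$ and (P$_j$) holds, Proposition 1 with $X=Y_{j-1}$ shows that every finite linear combination of values on $I_{j-1}\cap I_j$ is linear in $Y_j$.

Suppose that $3\le k\le K-1$ and that (P$_k$) and (P$_{k+1}$) hold. Since $s_{k+1}\in I_{k-1}\cap I_k$, the variable $Y_{k+1}$ is linear in $Y_k$. Its slope is nonzero by (A3). Linear combinations of values on $I_k\cap I_{k+1}$ are linear in $Y_{k+1}$, and hence in $Y_k$ by Proposition 3. The two overlaps cover $I_k$, so the conclusions follow, using polarization for the covariances. This proves the theorem under (b).

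Under (a), it remains to verify (P$_j$) for $3\le j\le K-1$. Let $t\in I_{j-1}\cap I_j$. If $t\in I_{j-2}$, Proposition 2 applied to $(Y_{j-2},Y_{j-1},Y_j,Y(t))$ shows that $Y(t)$ is linear in $Y_j$. Since $T_0\ge3\Delta$, this includes $t=s_{j+1}$.

If $t\notin I_{j-2}$, then $t>s_{j+1}$. Proposition 2 applied to $(Y_{j-1},Y_j,Y_{j+1},Y(t))$ shows that $Y(t)$ is linear in $Y_{j+1}$. By Proposition 3 it is linear in $Y_j$. In both cases the conditional variance is constant. ∎

### A.5 | Proof of Theorem 2

Fix $0<s\le S$ and $s\le u<s+T_0$. Let $Z$ be a finite linear combination of values of $Y$ on $[s,u]$, and let $J$ be the open interval $(\max\{0,u-T_0\},s)$. We first show that $Z$ is linear in $Y(s)$. This follows from Proposition 2 unless $Y(s)$ is a function of $(Y(r_1),Y(r_2))$ for all $r_1<r_2$ in $J$. Steps 1 and 2 treat this remaining case.

*Step 1: reduction to a plane.* In this case, for $r\in J$, all values on $(r,s]$ are perfectly correlated with $Y(s)$ given $Y(r)$. Together with (A2), this gives the following property.

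**(L)** Given $Y(r)$, any finite vector of values on $(r,s]$ has a nondegenerate Gaussian distribution on a line.

Let $\mathcal H_r$ be the linear span, modulo constants, of $\{Y(t):r<t\le s\}$. These spaces decrease in $r$, and they have dimension at least two by (A2).

Fix $r_1<r_2$ in $J$, put $X=Y(r_2)$, and let $\mathbf U$ be a finite vector of values on $(r_2,s]$. By (L) at $r_1$, we have $\mathbf U=A_0+A_1X$, where the vectors $A_0,A_1$ are functions of $Y(r_1)$. As in Lemma 1, conditioning on $X$ does not change the null sets of $Y(r_1)$. By (L) at $r_2$, the random vector $A_0+A_1x$ therefore has a density on a line for almost every $x$.

Take three distinct such values $x_0,x_1,x_2$. For $i=0,1$, write $A_0+A_1x_i=p_i+d_i\eta_i$, where $p_i$ and $d_i\ne0$ are fixed vectors and $\eta_i$ is a real function of $Y(r_1)$ that has a density. Then
$$A_0+A_1x=(1-\lambda)(p_0+d_0\eta_0)+\lambda(p_1+d_1\eta_1),\qquad\lambda=\frac{x-x_0}{x_1-x_0}.$$
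If $d_0$ and $d_1$ are parallel, $\mathbf U$ lies in a fixed plane. Otherwise, the choice $x=x_2$ forces $\eta_1$ to be affine in $\eta=\eta_0$, so that $\mathbf U$ is an affine function of $(X,\eta,X\eta)$. Here $(X,\eta)$ has a planar density. It follows that $\dim\mathcal H_r\le3$ for all $r\in J$.

Suppose that the dimension is always three. Taking $\mathbf U$ to be a basis of $\mathcal H_{r_2}$, we see that $X,\eta,X\eta$ form a basis of $\mathcal H_r$ for all $r\in[r_2,s)$. For $r\in(r_2,s)$, write
$$Y(r)=\beta_0+\beta_1X+\beta_2\eta+\beta_3X\eta.$$
By (L), given $Y(r)$, the support of $(X,\eta,X\eta)$ is a line in the surface $\{(x,z,xz)\}$. On every such line either $x$ or $z$ is constant. Since $Y(r)$ is constant along it too,
$$(\beta_2+\beta_3X)(\beta_1+\beta_3\eta)=0\quad\text{almost surely}.$$
As $(X,\eta)$ has a density, one factor vanishes identically. Each $Y(r)$ is thus an affine function of $X$ alone or of $\eta$ alone. Among three such values, two are affinely related, which contradicts (A2).

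Hence there is $r_0\in J$ such that $\dim\mathcal H_r=2$ for all $r\in[r_0,s)$.

*Step 2: the planar case.* We use an elementary fact. Suppose that a measurable function $g$ on $\mathbb R^2$ agrees almost everywhere with a polynomial of degree at most $d$ along almost every line in each of infinitely many directions. Then $g$ agrees almost everywhere with a polynomial of total degree at most $d$.

To see this, take two of the directions as axes and write $g(x,z)=\sum_{j\le d}g_j(x)z^j$. Interpolation at $d+1$ nonexceptional values of $z$ shows that the $g_j$ are polynomials. If the total degree exceeded $d$, the leading homogeneous part would vanish in infinitely many directions, which is impossible.

Let the components of $\Theta\in\mathbb R^2$ be a basis of $\mathcal H_{r_0}$, and write $Y(r)=c_r+\ell_r^T\Theta$ for $r\in(r_0,s]$. By (A2), the vectors $\ell_r$ are pairwise linearly independent, and each $Y(r)$ has a positive density. For $r\in(r_0,s)$ we have $\mathcal H_r=\mathcal H_{r_0}$, and hence $Y(r)\to(\Theta,Z)$.

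By (L), $\Theta$ has a positive density $p$. Moreover, $\mathcal L(Z|\Theta)$ is Gaussian, say with mean $m(\Theta)$ and variance $w(\Theta)$. Along almost every line orthogonal to $\ell_r$, the functions $\log p$, $m$, and $w$ are polynomials of degrees at most two, one, and zero. By the fact above, the same holds on the plane. Thus $(\Theta,Z)$ is Gaussian, and $Z$ is linear in $Y(s)$.

*Step 3: endpoints.* Suppose that $Z_n$ is linear in $U_n$ with slope $b_n$, that $(U_n,Z_n)\to(U,Z)$ almost surely, and that $U$ is not constant. If $|b_n|\to\infty$ along a subsequence, then along it
$$|Ee^{i\theta U_n}|\ge|Ee^{i\theta Z_n/b_n}|\to1$$
for every $\theta$, which is impossible. Hence $(b_n)$ is bounded. For any limit point $b$, the variable $Z-bU$ is Gaussian and independent of $U$. Such a $b$ is unique. Thus $Z$ is linear in $U$, and the slopes, intercepts, and residual variances converge.

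By continuity of the paths, linearity extends to $u=s+T_0$ and to $s=0$. If $Y(0)$ is constant, the latter case is just (A1). We conclude that
$$Y(t)=a(s,t)+b(s,t)Y(s)+G_s(t),\qquad t\in I_s,\tag{6}$$
where $G_s$ is a centered Gaussian process independent of $Y(s)$.

*Step 4: classification.* If $Y(0)$ is Gaussian, repeated use of (6) shows that all fragments are Gaussian. The Gaussian process with the mean and covariance of $Y$ then gives (G).

Suppose that $Y(0)$ is not Gaussian. By Step 3, $a$, $b$, and $\operatorname{Var}G_s(t)$ are jointly continuous in $(s,t)$. Since $b(s,s)=1$, we have $b(s,t)>0$ whenever $t-s$ is small enough, uniformly in $s$. Adding an independent Gaussian variable to a non-Gaussian one gives a non-Gaussian sum, as division of characteristic functions shows. Therefore no $Y(s)$ with $s\le S$ is Gaussian.

Let $s\le t\le S$ and $t\le u\le s+T_0$. The Gaussian variable $Y(u)-b(t,u)Y(t)$ equals $\{b(s,u)-b(s,t)b(t,u)\}Y(s)$ plus an independent Gaussian variable. The coefficient in braces must vanish, and so
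$$
\begin{aligned}
b(s,u)&=b(s,t)b(t,u),\\
a(s,u)&=a(t,u)+b(t,u)a(s,t),\\
G_t(u)&=G_s(u)-b(t,u)G_s(t).
\end{aligned}\tag{7}
$$
The pair $(G_s(t),G_t(u))$ is thus Gaussian and independent of $Y(s)$, while $G_t(u)$ is independent of $Y(t)$. In the joint characteristic function of $Y(t)$ and $G_t(u)$, cancel the factor belonging to $Y(s)$ near the origin. This gives
$$\operatorname{Cov}(G_s(t),G_t(u))=0.\tag{8}$$

Compose the maps $y\mapsto a(t_{j-1},t_j)+b(t_{j-1},t_j)y$ along a partition of $[0,t]$ with steps at most $T_0$ and interior points in $[0,S]$. By (7) and refinement, the result $y\mapsto\alpha(t)+\phi(t)y$ does not depend on the partition. Both functions are continuous, and $\phi>0$ on $[0,S]$.

For $t\le S$, put $N(t)=\{Y(t)-\alpha(t)\}/\phi(t)$. Then $N(0)=Y(0)$, and $N(t)-N(s)=G_s(t)/\phi(t)$ for $t\in I_s$. By (8), within each window the increments of $N$ are independent centered Gaussian variables, independent of its value at entry. Their variances add, and so define a continuous function $\tau$ with $\tau(0)=0$. It is strictly increasing by (A2).

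For $u\in I_s$ with $u\ge S$, we have
$$Y(u)=\alpha(u)+\phi(u)N(S)+G_S(u).$$
By (7) and (8), these values of $G_S$ are independent of $N$ on $[s,S]$. This proves (M), with $\zeta$ distributed as $Y(0)$ and $G$ distributed as $G_S$ on $[S,T]$.

*Step 5: smooth paths.* Assume (M), and fix a subinterval of $[0,S]$ of length at most $T_0$. Let $Q_n$ be the sum of squared increments of $Y$ along its $n$th dyadic partition $(t_j)$. Given the preceding values in this partition, the $j$th increment is Gaussian with variance $v_j=\phi(t_j)^2\{\tau(t_j)-\tau(t_{j-1})\}$. Hence, for $\lambda>0$,
$$Ee^{-\lambda Q_n}\le\prod_j(1+2\lambda v_j)^{-1/2}\longrightarrow\exp\Big(-\lambda\int\phi^2\,d\tau\Big).$$
The integral is positive. Fatou's lemma and $\lambda\to\infty$ give $P(Q_n\to0)=0$. On the other hand, Hölder continuity of order greater than $1/2$ implies $Q_n\to0$. A union over intervals with rational endpoints completes the proof. ∎

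### A.6 | Proof of Theorem 3

Here constants depend only on $\kappa$. Since $\mathcal N\le2\kappa$, we may assume for the upper bound that $\varepsilon$ is small.

*Step 1: an approximate functional equation.* Let $\Pi$ be the mixture of the distributions $N(\nu(X),\Sigma(X))$, and let $f$ be the density of its first coordinate. Let $q(y,\xi)$ be $f(y)$ times the conditional characteristic function of its second coordinate. With $\beta=\Sigma_{12}/\Sigma_{11}$,
$$q(y,\xi)=E\left[\frac{1}{\sqrt{2\pi\Sigma_{11}}}\exp\Big\{-\frac{(y-\nu_1)^2}{2\Sigma_{11}}+i\xi(\nu_2+\beta(y-\nu_1))-\frac{\xi^2}{2}(\Sigma_{22}-\beta\Sigma_{12})\Big\}\right].$$
By (B1), $q$ is entire, is bounded on $\mathbb R^2$, and satisfies $|q(y,\xi)|\le Ce^{C(|y|^2+|\xi|^2)}$. Also, $f=q(\cdot,0)\ge c$ on $[-\kappa,\kappa]$. By Cauchy's estimates, $|f|$ is bounded below on a fixed complex neighborhood of this interval.

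By (B2), $\Pi$ is within $3\varepsilon$ in total variation of the distribution with first marginal $f$ and conditionals $N(M(y),V(y))$. Thus, for real $\xi$,
$$\int_{\mathbb R}\big|q(y,\xi)-f(y)e^{i\xi M(y)-\xi^2V(y)/2}\big|\,dy\le6\varepsilon.\tag{9}$$
Gaussian characteristic functions satisfy $\chi(2\xi)=\chi(\xi)^3\chi(-\xi)$, an identity familiar from the Kac–Bernstein theorem. Therefore
$$H(y,\xi)=q(y,2\xi)f(y)^3-q(y,\xi)^3q(y,-\xi)$$
satisfies $\int_{\mathbb R}|H(y,\xi)|\,dy\le C\varepsilon$ for real $\xi$.

Let $R\ge8\kappa$. Expansion in Legendre polynomials gives an absolute constant $\Lambda\ge2$ such that every polynomial $p$ of degree at most $n$, $n\ge1$, is bounded on the unit bidisc by $\Lambda^n\int_{[-1,1]^2}|p|$. Apply this to the Taylor polynomial of degree $n$ of $H(R\,\cdot,R\,\cdot)$. By Cauchy's estimates at radius $2\Lambda^2$, the remainder is at most $e^{CR^2}\Lambda^{-2n}$ on the unit bidisc. Choosing $\Lambda^n$ of order $\varepsilon^{-1/2}$ gives a constant $C_1$ with
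$$|q|\le e^{C_1R^2},\qquad |H|\le e^{C_1R^2}\varepsilon^{1/2}\qquad(|y|,|\xi|\le R).\tag{10}$$

*Step 2: the set where $f$ is small.* We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). If $g$ is holomorphic on $|z|\le2er$, $g(0)=1$, and $0<\eta\le3e/2$, then
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2er}|g(w)|$$
for $|z|\le r$, outside finitely many discs whose radii sum to at most $4\eta r$.

Put $r_0=8\kappa$, and let $R/r_0$ be a power of two. For $r=r_0,2r_0,4r_0,\dots,R$, apply the theorem to $f/f(0)$ with $\eta=(r/R)^3/64$. Since $r^2\{1+\log(R/r)\}\le R^2$, there is a constant $C_2$ with the following property. If
$$\Omega=\{y\in\mathbb C:|y|\le R,\ |f(y)|\ge e^{-C_2R^2}\},$$
then, for each such $r$, the set $\{|y|\le r\}\setminus\Omega$ is covered by discs whose radii sum to at most $r^4/(16R^3)$.

Put $C_3=5(C_1+C_2)$. Choose $R$ as large as possible subject to
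$$\exp\{(C_1+4C_2+4C_3)R^2\}\le\varepsilon^{-1/4}.$$
Then $R$ is of order $(\log(1/\varepsilon))^{1/2}$.

*Step 3: bounds on $\Omega$.* Fix $y\in\Omega$, and put $\psi(\xi)=\log\{q(y,\xi)/f(y)\}$ with $\psi(0)=0$. Write its second-order Taylor polynomial as
$$Q(\xi)=i\xi\tilde M(y)-\xi^2\tilde V(y)/2.$$
The functions $\tilde M$ and $\tilde V$ are holomorphic wherever $f\ne0$.

Let $\rho\le R$ be the largest radius such that $\psi$ is holomorphic and $|\psi|\le C_3R^2$ on $|\xi|<\rho$. For $|\xi|<\rho/2$, put $d(\xi)=\psi(2\xi)-3\psi(\xi)-\psi(-\xi)$. By (10) and the choice of $R$,
$$|e^{d(\xi)}-1|=\frac{|H(y,\xi)|}{|q(y,\xi)^3q(y,-\xi)|}\le\varepsilon^{1/4}.$$
Since $d$ vanishes to third order at zero, the Schwarz lemma gives $|d(\xi)|\le2\varepsilon^{1/4}(2|\xi|/\rho)^3$. Thus $\omega(r)=\sup_{|\xi|<r}|\psi-Q|$ satisfies
$$\omega(r)\le4\omega(r/2)+2\varepsilon^{1/4}(r/\rho)^3\qquad(r\le\rho).$$
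As $\omega(r)=O(r^3)$, iteration gives $\omega(\rho)\le4\varepsilon^{1/4}$.

It follows that $\operatorname{Re}Q\le(C_1+C_2)R^2+1$ on $|\xi|<\rho$. Since $Q(0)=0$, Carathéodory's coefficient inequality bounds both $|\tilde M|\rho$ and $|\tilde V|\rho^2/2$ by twice this quantity. Hence
$$|\psi|\le4(C_1+C_2)R^2+5<C_3R^2$$
on this disc, and maximality forces $\rho=R$. We conclude that, for $y\in\Omega$,
$$|\tilde M(y)|\le CR,\qquad|\tilde V(y)|\le C,\qquad\sup_{|\xi|\le1}|\psi-Q|\le4\varepsilon^{1/4}.\tag{11}$$

*Step 4: the upper bound.* From $\{|y|<R\}$, remove the closures of the following discs from Step 2: those of scale $r_0$ that meet $\{|y|\le r_0\}\setminus\Omega$, and those of each scale $r>r_0$ that meet $\{r/2\le|y|\le r\}$. The closure of the remaining region lies in $\Omega$.

For large $R$, a removed disc of scale $r$ has distance at least $cr$ from $[-\kappa,\kappa]$. For $r>r_0$, this holds because its radius is at most $r/16$. For $r=r_0$, its radius is $O(R^{-3})$ and $|f|$ is bounded below near the interval. Cauchy's formula on the remaining region and (11) give, for $y\in[-\kappa,\kappa]$,
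$$|\tilde M''(y)|\le CR\Big(R^{-2}+\sum_r\frac{r}{R^3}\Big)\le\frac CR,\qquad|\tilde V'(y)|\le C\Big(R^{-1}+\sum_r\frac{r^2}{R^3}\Big)\le\frac CR.$$
Thus, on this interval, $\tilde M$ is within $C/R$ of an affine function and $\tilde V$ is within $C/R$ of a constant.

On the same interval, $\tilde M$ and $\tilde V$ are real and bounded by $C$, because $f\ge c$ there. By (9) and (11),
$$\int_{-\kappa}^\kappa\int_0^1\big|1-e^{i\xi(M-\tilde M)-\xi^2(V-\tilde V)/2}\big|\,d\xi\,dy\le C\varepsilon^{1/4}.$$
For $x\ge0$, we have $|1-xe^{i\theta}|\ge\max\{|1-x|,|\sin\theta|\}$. The inner integral is therefore at least $c\min\{1,|M-\tilde M|+|V-\tilde V|\}$. Hence $\mathcal N\le C/R+C\varepsilon^{1/4}$, which proves the upper bound.

*Step 5: sharpness.* Let $X,\eta_1,\eta_2$ be independent standard normal variables, let $\delta=\{2\log(1/\varepsilon)\}^{-1/2}$, and put
$$U=X+\eta_1,\qquad Z=\delta XU\,1\{|X|\le1/\delta\}+\eta_2.$$
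Given $X$, the pair $(U,Z)$ is exactly Gaussian, and its parameters satisfy (B1) for $\kappa\ge6$.

Removing the indicator changes $Z$ with probability at most $e^{-1/(2\delta^2)}=\varepsilon$. Without it, $Z$ given $U=y$ is Gaussian with
$$M(y)=\delta y^2/2,\qquad V(y)=1+\delta^2y^2/2.$$
Thus (B2) holds for this working model. A monic quadratic has absolute value at most one on a set of length at most $2\sqrt2$. Therefore $\mathcal N\ge c\delta$. ∎
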